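# Exact Scoring of the Tail Index from Samples of Random Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scores built on normalized upper order statistics favour the true tail index in the large-sample limit. We study when a score can do so exactly, in expectation, for every distribution in the Fréchet domain. Suppose that the number $N$ of i.i.d. observations is independent of their values and has a known law. Then an exact score exists if and only if $N$ is unbounded, so a Poisson sample suffices. The construction extends to every positive functional with a consistent estimator. The score is integrable, and no higher moment is attainable: even under sequential sampling, no exact score has a finite moment of order $p>1$ for all reports and all distributions in the domain. Under a second-order condition with unknown negative parameter, there is an exact score whose local supremum and Lipschitz constant have all moments, provided that

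$$\sum_n n^{-3/2}\sqrt{-\log\mathbb P(N\ge n)}<\infty .$$

Under a mild growth condition on $-\log\mathbb P(N\ge n)$, this criterion is also necessary for these quantities to have any moment of order $p>1$.

## 1. Introduction

The tail index of a claim-size distribution governs the cost of high reinsurance layers. An insurer who receives competing assessments of it would like to score them against realized claims in a way that rewards the correct one. If $S(r)$ is the score of the report $r$ and the claims have distribution $G$ with tail index $\gamma_G$, the requirement is

$$\mathbb E_G[S(\gamma_G)]>\mathbb E_G[S(r)]\qquad\text{for all } r\neq\gamma_G .\tag{1.1}$$

A score with this property is said to *elicit* the tail index [9]. We also call it *exact*.

Brehmer and Strokorb [3] proved that no score of a single observation satisfies (1.1) on a convex class with more than one tail index. They also showed that predictive distributions with different indices can have arbitrarily close expected scores; see [1, 17] for related results. Bladt and Øhlenschlæger [2] responded by applying a strictly proper scoring rule $S_0$ to normalized upper order statistics:

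$$\frac1k\sum_{i=1}^kS_0\Big(F_r,\frac{Y_{n,n-i+1}}{Y_{n,n-k}}\Big).\tag{1.2}$$

Here $F_r$ is the Pareto law with tail index $r$. Under growth conditions on $S_0$ and $k$, they show that (1.2) converges to $\mathbb E[S_0(F_r,Y^\circ)]$, where $Y^\circ\sim F_{\gamma_G}$. Under a second-order condition they also obtain asymptotic normality. The limit is maximized at $\gamma_G$, but the expectation of (1.2) need not be. For the logarithmic score, the best report is the mean of the Hill estimator, bias included.

We ask how far this asymptotic guarantee can be upgraded to (1.1). The answer depends on the sample size being random, as it is in the collective risk model.

Scores of a fixed number of observations were introduced in [4]. Poisson samples were used in [8] to implement divergences with power-series expansions on discrete spaces. Random truncation [13, 16] removes the bias of estimators that converge fast enough. These constructions estimate a prescribed quantity without bias, and we show that this is impossible for the tail index on the Fréchet domain. In the negative direction, Liu and Brown [11] rule out finite-variance unbiased estimators in singular problems. Our lower bounds assume only the inequalities (1.1). Nacu and Peres [14] link exponential tails of a sample size to analyticity of expectations, and our last lower bound uses a quasi-analytic form of that idea.

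We obtain three results.

1. For an independent sample size $N$ with known law, the tail index is elicitable on the whole Fréchet domain exactly when $N$ is unbounded (Theorem 2). This follows from a general equivalence with consistent estimation (Theorem 3).
2. On that domain, no exact score has a moment of order $p>1$ for all reports and distributions, even under sequential sampling. Nor can the limit of (1.2) be the expected score (Theorem 5 and Corollary 7).
3. With a negative second-order parameter, higher moments become possible. For locally Lipschitz scores, and under a mild regularity condition on $N$, a series criterion on the tail of $N$ decides exactly when (Theorem 8).

Section 2 fixes notation and Section 3 builds the score. Section 4 states and proves the results. Section 5 applies them to claim-count distributions.

## 2. Background and Preliminaries

### 2.1 Scores for Samples of Random Size

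Let $Y_1,Y_2,\ldots$ be i.i.d. with distribution $G$ on $(0,\infty)$. A *count* is an $\mathbb N_0$-valued random variable $N$ that is independent of the $Y_i$ and whose law is known and does not depend on $G$. We write $\|N\|_k=(\mathbb EN^k)^{1/k}$.

**Definition 1 (Scores).** An *$N$-score* is a family $S(r)$, $r>0$, of measurable real functions of $(N,Y_1,\ldots,Y_N)$. It elicits the tail index on a class $\mathcal G$ if, for every $G\in\mathcal G$, all $S(r)$ are integrable and (1.1) holds.

For the lower bounds we allow more. Let $\mathcal F_n=\sigma(\omega,Y_1,\ldots,Y_n)$, where $\omega$ is an independent randomization. A *sequential statistic* is a real $\mathcal F_\tau$-measurable variable, where $\tau$ is a stopping time that is almost surely finite under every $G\in\mathcal G$. A *sequential score* is a family $S(r)$ of such statistics, and its stopping time may depend on $r$. Every $N$-score is a sequential score.

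Throughout, $\Gamma=[\gamma_L,\gamma_U]$ with $0<\gamma_L<\gamma_U<\infty$, and

$$\|f\|_\Gamma=\sup_{r\in\Gamma}|f(r)|+\sup_{r\ne s\in\Gamma}\frac{|f(r)-f(s)|}{|r-s|}.$$

**Definition 2 (Order).** An $N$-score has *order* $p\in[1,\infty)$ on $\mathcal G$ if it is locally Lipschitz in $r$ and $\mathbb E_G\|S\|_\Gamma^p<\infty$ for all $\Gamma$ and all $G\in\mathcal G$.

No uniformity in $G$ is required. For independent replications, order 1 gives a locally uniform law of large numbers, and order 2 gives a central limit theorem for score differences.

### 2.2 Extreme Value Framework

Let $U(t)=\inf\{y:G(y)\ge1-1/t\}$. The Fréchet domain $\mathcal D$ consists of those $G$ for which $U$ is regularly varying with some index $\gamma_G>0$. The second-order condition used in [2] is

$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^{\gamma_G}}{a(t)}=\pm x^{\gamma_G}\int_1^xy^{\xi-1}\,dy,\qquad x\ge1,\tag{2.1}$$

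where $a(t)\to0$ is regularly varying with index $\xi\le0$. Let $\mathcal D_0$ be the class where (2.1) holds with $\xi=0$, and $\mathcal D_-$ the class where it holds with some $\xi<0$. A standard inversion shows that

$$1-G(y)=c_1y^{-\alpha}\big(1+(c_2+o(1))y^{-\kappa}\big),\qquad c_1,\alpha,\kappa>0,\ c_2\ne0,\tag{2.2}$$

implies $G\in\mathcal D_-$, with $\gamma_G=1/\alpha$ and $\xi=-\kappa/\alpha$.

For $n\ge2$, let

$$H_n=\frac1k\sum_{i=1}^k\log\frac{Y_{n,n-i+1}}{Y_{n,n-k}},\qquad k=\lceil\log n\rceil,$$

be the Hill estimator. On $\mathcal D$ it converges in probability to $\gamma_G$ [12]. On $\mathcal D_-$ we have $\sqrt k\,a(n/k)\to0$, so $\sqrt k(H_n-\gamma_G)$ is asymptotically normal [5, Theorem 3.2.5].

We also use the following consequence of Hoeffding's inequality. If each of $m$ independent estimates lies within $\varepsilon$ of $\gamma$ with probability at least $7/8$, then

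$$\mathbb P(|\text{median}-\gamma|>\varepsilon)\le e^{-m/4}.\tag{2.3}$$

## 3. Methodology for Exact Tail-Index Scoring

Let $N$ be an unbounded count and put $\pi_j=\mathbb P(N\ge2^j)>0$. Let $A_0=0$, and for $j\ge1$ let $A_j(r)$ be a provisional score that depends on $Y_1,\ldots,Y_{2^j}$ and is locally Lipschitz in $r$. Following [13, 16], define the $N$-score

$$S(r)=\sum_{j\ge1}\frac{\mathbf 1\{N\ge2^j\}}{\pi_j}\big(A_j(r)-A_{j-1}(r)\big).\tag{3.1}$$

**Lemma 1.** *For $p\ge1$,*

$$\big(\mathbb E\|S\|_\Gamma^p\big)^{1/p}\le\sum_{j\ge1}\pi_j^{1/p-1}\big(\mathbb E\|A_j-A_{j-1}\|_\Gamma^p\big)^{1/p}.$$

*If the right side is finite and $r\in\Gamma$, then $A_\infty(r)=\lim_jA_j(r)$ exists almost surely and $\mathbb E[S(r)]=\mathbb E[A_\infty(r)]$.*

*Proof.* The bound follows from Minkowski's inequality and independence. Finiteness implies $\sum_j\mathbb E|A_j(r)-A_{j-1}(r)|<\infty$, so Fubini's theorem gives the rest. ∎

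On $\mathcal D$, estimators converge arbitrarily slowly, so the increments of an obvious choice such as $A_j(r)=-(r-H_{2^j})^2$ need not be summable. However, (1.1) prescribes only where the expected score is maximized. This leaves us free to discount each level by the number of times the estimates have crossed it.

Let $T_j$ be the median of the Hill estimates from $j$ disjoint blocks of length $\lfloor2^j/j\rfloor$ within $Y_1,\ldots,Y_{2^j}$. By (2.3) and the Borel–Cantelli lemma, $T_j\to\gamma_G$ almost surely for every $G\in\mathcal D$. For $x>0$, let

$$C_j(x)=\#\big\{2\le i\le j:\mathbf 1\{T_i>x\}\ne\mathbf 1\{T_{i-1}>x\}\big\}.$$

We use the elementary losses for the mean from [6],

$$e_x(r,t)=(x-r)_+\mathbf 1\{t>x\}+(r-x)_+\mathbf 1\{t\le x\},$$

and set

$$A_j(r)=-\int_0^\infty2^{-C_j(x)}\,e_x(r,T_j)\,e^{-x}\,dx.\tag{3.2}$$

The resulting score depends on the claims only through normalized upper order statistics of blocks. In particular, it is scale invariant.

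## 4. Main Results

### 4.1 Elicitation on the Fréchet Domain

**Theorem 2.** *Let $N$ be a count. If $N$ is unbounded, the score (3.1)–(3.2) elicits the tail index on $\mathcal D$. Its expectation is strictly concave in $r$, and*

$$\sup_{G\in\mathcal D}\mathbb E_G\|S\|_\Gamma\le4(2+\gamma_U).$$

*If $N$ is bounded, no $N$-score elicits the tail index, even on $\mathcal D_-$.*

*Proof.* Let $N$ be unbounded and fix $x$. For every $t$ we have $\|e_x(\cdot,t)\|_\Gamma\le1+x+\gamma_U$. After $j=1$, the function $2^{-C_j(x)}e_x(\cdot,T_j)$ changes only when $x$ is crossed. At the $c$-th crossing, the change has norm at most $(2^{-(c-1)}+2^{-c})(1+x+\gamma_U)$. Hence, for every sample path,

$$\sum_{j\ge1}\|A_j-A_{j-1}\|_\Gamma\le4\int_0^\infty(1+x+\gamma_U)e^{-x}dx=4(2+\gamma_U).$$

Lemma 1 with $p=1$ gives the moment bound.

If $T_j\to\gamma_G$ and $x\ne\gamma_G$, then $C_\infty(x)<\infty$, and $e_x(r,T_j)=e_x(r,\gamma_G)$ for large $j$. Dominated convergence and Lemma 1 therefore give

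$$\mathbb E_G[S(r)]=-\int_{\gamma_G}^r(r-x)\,\kappa_G(x)\,dx,\qquad\kappa_G(x)=e^{-x}\,\mathbb E_G\big[2^{-C_\infty(x)}\big].$$

Here $\kappa_G(x)>0$ for $x\ne\gamma_G$. The derivative in $r$ is $-\int_{\gamma_G}^r\kappa_G$, which is strictly decreasing and vanishes at $\gamma_G$.

For bounded $N$ we adapt the mixture argument of [3]. Let $G_0$ be Fréchet with tail index $r$, let $G_1$ be Pareto with tail index $s>r$, and put $G_\varepsilon=(1-\varepsilon)G_0+\varepsilon G_1$. By (2.2), $G_\varepsilon\in\mathcal D_-$ for $0\le\varepsilon<1$, and its index is $s$ when $\varepsilon>0$. If $S$ is exact, then $D=S(r)-S(s)$ has positive mean under $G_0$ and negative mean under $G_\varepsilon$ for $0<\varepsilon<1$.

Fix $\eta\in(0,1)$. For $\varepsilon\le\eta$, the density $dG_\varepsilon/dG_\eta$ is at most $(1-\eta)^{-1}$, and it converges pointwise as $\varepsilon\downarrow0$. Thus, whenever

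$$\mathbb E_{G_\eta}\big[|D|(1-\eta)^{-N}\big]<\infty,\tag{4.1}$$

dominated convergence gives $\mathbb E_{G_\varepsilon}D\to\mathbb E_{G_0}D$, a contradiction. For bounded $N$, (4.1) follows from integrability. ∎

The construction used nothing about the Hill estimator except consistency, and this condition is also necessary.

**Theorem 3.** *Let $\mathcal G$ be any class of distributions, let $T:\mathcal G\to(0,\infty)$, and let $N$ be an unbounded count. The following are equivalent.*

*(i) There are estimators $\hat T_n(Y_1,\ldots,Y_n)$ that converge in probability to $T(G)$ for every $G\in\mathcal G$.*

*(ii) There is an $N$-score of order 1 on $\mathcal G$ whose expectation is concave in $r$ and uniquely maximized at $T(G)$, for every $G\in\mathcal G$.*

*Proof.* Given (i), repeat the construction with $\hat T_n$ in place of $H_n$.

Given (ii), use independent copies of $N$ to cut the observations into consecutive batches. Let $\Phi_n$ be the average score of the batches completed within the first $n$ observations. By the strong law and the integrable Lipschitz bound, $\Phi_n\to\mathbb E_G[S(\cdot)]$ locally uniformly, almost surely.

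Let $t_{K,n}$ be the smallest maximizer of $\Phi_n$ on $[1/K,K]$. By concavity, it converges almost surely to the point of $[1/K,K]$ nearest to $T(G)$. Output $t_{K,n}$ for the smallest integer $K\in[3,n]$ with $2/K<t_{K,n}<K/2$, and output 1 if there is none. Some fixed $K$ eventually qualifies, while each $K$ with $T(G)\notin[1/K,K]$ eventually fails. Hence the output converges almost surely to $T(G)$.

To remove the randomization, take the conditional median of the output given $Y_1,\ldots,Y_n$. This at most doubles each error probability. ∎

**Remark 4.** Knowledge of the law of $N$ matters. No single score elicits the tail index on $\mathcal D_-$ for two Poisson intensities $\lambda<\lambda'$. Indeed, integrability under $\lambda'$ gives (4.1) under $\lambda$, with $1-\eta=\lambda/\lambda'$.

### 4.2 Lower Bounds for Sequential Scores

In this subsection, reports and tail indices are confined to a fixed interval $\Gamma$, which only strengthens the results. Write $\mathcal G(\Gamma)=\{G\in\mathcal G:\gamma_G\in\Gamma\}$.

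**Theorem 5.** *Let $S(r)$, $r\in\Gamma$, be a sequential score, and let $p>1$.*

*(a) If $S$ elicits the tail index on $\mathcal D(\Gamma)$, then $\mathbb E_G|S(r)|^p=\infty$ for some $r\in\Gamma$ and some $G\in\mathcal D(\Gamma)$.*

*(b) Under the same assumption, there are $r\ne s$ in $\Gamma$ such that*

$$\inf\big\{\mathbb E_G[S(r)-S(s)]:G\in\mathcal D,\ \gamma_G=r\big\}=0.$$

*(c) If $S$ elicits the tail index on $\mathcal D_0(\Gamma)$, then $\sup_{r\in\Gamma}\mathbb E_G|S(r)|^p=\infty$ for some $G\in\mathcal D_0(\Gamma)$.*

The proof uses Baire's theorem to turn pointwise bounds into locally uniform ones; compare the non-existence results for confidence sets in [15]. It also needs a continuity lemma.

**Lemma 6.** *Let $W$ be a sequential statistic, and let $G_j\to G$ in total variation within the class considered. Then the law of $W$ under $G_j$ converges in total variation to its law under $G$. Consequently:*

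*(i) $\mathbb E_G|W|^p\le\liminf_j\mathbb E_{G_j}|W|^p$ for $p\ge1$;*

*(ii) if $\sup_j\mathbb E_{G_j}|W|^p<\infty$ for some $p>1$, then $\mathbb E_{G_j}W\to\mathbb E_GW$.*

*Proof of Lemma 6.* The events $\{W\in B,\tau\le n\}$ and $\{\tau>n\}$ belong to $\mathcal F_n$. The distance between the two laws is therefore at most $2n\,d_{TV}(G_j,G)+\mathbb P_G(\tau>n)$. Let $j\to\infty$ and then $n\to\infty$. Truncation gives (i), and uniform integrability gives (ii). ∎

*Proof of Theorem 5.* For a continuous $g:[0,\infty)\to\Gamma$, let $G_g$ be the law of $\exp(\int_0^Vg)$, where $V$ is standard exponential, and write $\mathbb E_g$ for the corresponding expectation. Then $U(t)=\exp(\int_0^{\log t}g)$. If $g(x)\to r$, it follows that $G_g\in\mathcal D$ with index $r$.

The logarithm of an observation has density $e^{-\iota(z)}/g(\iota(z))$, where $\iota$ is the inverse of $x\mapsto\int_0^xg$. By Scheffé's lemma, locally uniform convergence of $g$ implies convergence of $G_g$ in total variation.

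*A common step for (a) and (b).* Suppose that $p\ge1$ and that $\mathbb E_G|S(r)|^p<\infty$ for all $r$ and $G$. The set $\mathcal K_r$ of functions $g$ with limit $r$ is complete in the supremum norm. By Lemma 6(i) and Baire's theorem, $\mathbb E_g|S(r)|^p$ is bounded on some ball of $\mathcal K_r$, say with centre $g_r$ and radius $\eta_r$.

For some $\eta>0$, uncountably many $r$ have $\eta_r>\eta$. The continuous functions with a limit at infinity form a separable space. Hence two of these indices, $r\ne s$, satisfy $\|g_r-g_s\|_\infty<\eta$.

Consider $h=(1-\chi)g_r+\chi g_s$ with $\chi:[0,\infty)\to[0,1]$ continuous. Call $h$ a *blend of type $r$* if $\chi$ is eventually 0, and a *blend of type $s$* if $\chi$ is eventually 1. Each blend lies in the ball of its own type and is a locally uniform limit of blends of the other type. By Lemma 6(i), both moment bounds therefore hold for all blends. With $D=S(r)-S(s)$, we obtain

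$$K:=\sup_{h\text{ a blend}}\mathbb E_h|D|^p<\infty.$$

By (1.1), $\mu(h)=\mathbb E_hD$ is positive for type $r$ and negative for type $s$.

*(a)* If $p>1$, let blends $h_j$ of type $s$ converge to $g_r$. Lemma 6(ii) gives $\mu(h_j)\to\mu(g_r)>0$, a contradiction.

*(b)* Use the common step with $p=1$. Choose a blend $h$ with $\mathbb E_h|D|>K-\varepsilon$, and blends $h_j\to h$ of the other type. For $B>0$,

$$K\ge\mathbb E_{h_j}\big[|D|;|D|\le B\big]+\Big|\mu(h_j)-\mathbb E_{h_j}\big[D;|D|\le B\big]\Big|.$$

Letting $j\to\infty$ and then $B\to\infty$ yields $\limsup_j|\mu(h_j)-\mu(h)|<\varepsilon$. The two means have opposite signs, so both are smaller than $\varepsilon$ in absolute value for large $j$. One of them belongs to a distribution with index $r$.

*(c)* Suppose that $g$ decreases to $r$, and that $y(g(y)-r)$ is positive and nondecreasing for large $y$. Then, for large $y$ and all $v\ge0$,

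$$\frac y{y+v}\le\frac{g(y+v)-r}{g(y)-r}\le1 .$$

So $a(t)=g(\log t)-r$ is slowly varying, and $U(tx)/U(t)=x^r\{1+a(t)\log x+o(a(t))\}$. Hence $G_g\in\mathcal D_0$.

Put $\Psi(g)=\sup_{r\in\Gamma}\mathbb E_g|S(r)|^p$. By Lemma 6(i), $\Psi$ is lower semicontinuous in total variation on $\mathcal D_0(\Gamma)$. Let $\gamma_U>r_0>r_1>\cdots$ decrease to $\gamma_L$. Set $x_0=1$ and $g_0(y)=r_0+(\gamma_U-r_0)/\max(1,y)$. Given $g_{n-1}$ and a point $x_n\ge(n+1)x_{n-1}$, define

$$g_n(y)=\begin{cases}g_{n-1}(y),&y\le x_n,\\ r_n+(g_{n-1}(x_n)-r_n)\,x_n/y,&y>x_n.\end{cases}$$

Then $G_{g_n}\in\mathcal D_0$ has index $r_n$, and it tends to $G_{g_{n-1}}$ as $x_n\to\infty$. The mean of $S(r_{n-1})-S(r_n)$ is negative under $g_n$ and positive under $g_{n-1}$. By Lemma 6(ii), there are therefore arbitrarily large $x_n$ for which $\Psi(g_n)>n$. Choose such a point at every step.

If two functions agree on $[0,x]$, their distributions are within $e^{-x}$ in total variation. So we may also take $x_{n+1}$ large enough that $\Psi(g)>n$ whenever $G_g\in\mathcal D_0(\Gamma)$ and $g=g_n$ on $[0,x_{n+1}]$.

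The limit $g_\infty=\lim_ng_n$ decreases to $\gamma_L$. On $[x_n,x_{n+1}]$, the continuous function $y(g_\infty(y)-\gamma_L)$ is positive and affine with slope $r_n-\gamma_L>0$. Hence $G_{g_\infty}\in\mathcal D_0(\Gamma)$ and $\Psi(g_\infty)=\infty$. ∎

**Corollary 7.** *Let $S_0$ be a strictly proper scoring rule with finite expectations for Pareto laws with indices in $\Gamma$. No sequential score satisfies $\mathbb E_G[S(r)]=\mathbb E[S_0(F_r,Y^\circ)]$ for all $r\in\Gamma$ and $G\in\mathcal D(\Gamma)$. No sequential statistic is unbiased for $\gamma_G$ on $\mathcal D(\Gamma)$.*

*Proof.* In the first case, the expected difference in Theorem 5(b) would be a positive constant. If $W$ were unbiased, the same would hold for the score $2rW-r^2$, with the constant $(r-s)^2$. ∎

Thus the tail index can be elicited from a Poisson sample, although no sequential scheme estimates it without bias.

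### 4.3 Higher Moments under a Second-Order Condition

Theorem 5(c) excludes scores of order $p>1$ when $\xi=0$. When $\xi<0$, the answer depends on the count. Write $\Lambda(n)=-\log\mathbb P(N\ge n)$.

**Theorem 8.** *Let $N$ be an unbounded count.*

*(a) Suppose that*

$$\sum_{n\ge1}n^{-3/2}\sqrt{\Lambda(n)}<\infty.\tag{4.2}$$

*Then some $N$-score elicits the tail index on $\mathcal D_-$, has every order $p<\infty$ there, and has an expectation that is concave in $r$.*

*(b) Suppose that*

$$\sum_{k\ge1}\big(k\|N\|_k\big)^{-1/2}=\infty.\tag{4.3}$$

*Then no $N$-score of any order $p>1$ elicits the tail index on $\mathcal D_-$.*

*(c) Suppose that $\liminf_n\Lambda(2n)/\Lambda(n)>1$, and let $1<p<\infty$. Then an $N$-score of order $p$ eliciting the tail index on $\mathcal D_-$ exists if and only if (4.2) holds.*

Part (b) rests on the smoothness of expectations along exponential tilts. Put $X_i=\log Y_i$. Let $Q$ be a law for $X_1$ on $(0,\infty)$, and let $\varphi$ be measurable with $0\le\varphi(x)\le x$. Let $Q_t$ have $Q$-density proportional to $e^{t\varphi}$, with expectation $\mathbb E_t$, and define

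$$\ell_{t,z}(x)=\frac{e^{z\varphi(x)}}{\mathbb E_te^{z\varphi(X_1)}},\qquad R_{k,t}=\frac{\partial^k}{\partial z^k}\prod_{i=1}^N\ell_{t,z}(X_i)\Big|_{z=0}.$$

**Lemma 9.** *Let $q=2m$ be a positive even integer and $p=q/(q-1)$. Assume that $N$ has all moments, and put $\beta_k=\{k(k+\|N\|_{mk})\}^{1/2}$. Let $D$ be a function of $(N,X_1,\ldots,X_N)$. Suppose that $\mathbb E_te^{X_1/2}\le B$ and $\mathbb E_t|D|^p\le K^p$ for all $t$ in an open interval. Then $f(t)=\mathbb E_tD$ is infinitely differentiable there, and for $k\ge1$,*

$$f^{(k)}(t)=\mathbb E_t[DR_{k,t}],\qquad\big(\mathbb E_t|R_{k,t}|^q\big)^{1/q}\le(C\beta_k)^k,$$

*where $C$ depends only on $B$ and $q$. In particular, $|f^{(k)}|\le K(C\beta_k)^k$.*

*Proof of Lemma 9.* Constants below depend only on $B$ and $q$. For complex $|z|\le1/(4q)$ we have $|e^{z\varphi(x)}-1|\le|z|xe^{x/(4q)}$. Hence there is $c\in(0,1)$ such that, for $|z|\le c$, the function $\ell_{t,z}$ is holomorphic in $z$ and

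$$|\ell_{t,z}(x)|\le2e^{x/(4q)},\qquad\|\ell_{t,z}-1\|_{L^q(Q_t)}\le C|z|.$$

Expanding $(1+2\operatorname{Re}w+|w|^2)^m$ gives $|1+w|^q\le1+q\operatorname{Re}w+C(|w|^2+|w|^q)$. Since $\ell_{t,z}-1$ has mean zero, it follows that $\mathbb E_t|\ell_{t,z}(X_1)|^q\le e^{C|z|^2}$.

Condition on $N$ and apply Cauchy's formula on the circle of radius $\rho=c\sqrt{k/(N+k)}$. Minkowski's inequality gives

$$\mathbb E_t\big[|R_{k,t}|^q\,\big|\,N\big]^{1/q}\le k!\,\rho^{-k}e^{CN\rho^2}\le\{C'k(N+k)\}^{k/2}.\tag{4.4}$$

Taking the $L^q$ norm in $N$ proves the bound on $R_{k,t}$.

Let $f_n(t)=\mathbb E_t[D;N\le n]$. For small real $z$,

$$f_n(t+z)=\mathbb E_t\Big[D\prod_{i\le N}\ell_{t,z}(X_i);N\le n\Big].$$

The envelope for $\ell_{t,z}$ and Hölder's inequality allow differentiation under the expectation, so $f_n^{(k)}(t)=\mathbb E_t[DR_{k,t};N\le n]$. By Hölder's inequality and (4.4), these functions converge uniformly in $t$ as $n\to\infty$. The same holds for $k=0$, where $R_{0,t}=1$. This proves smoothness and the formula for $f^{(k)}$. ∎

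*Proof of Theorem 8(a).* We penalize the distance from $r$ to a collection of intervals and discard the intervals that miss $\gamma_G$. The tests are arranged so that a late discard is very unlikely.

*Step 1: tolerances.* Since $\Lambda$ is nondecreasing, (4.2) implies

$$\sum_j\big\{2^{-j}\big(j+\Lambda(2^{j+1})\big)\big\}^{1/2}<\infty.$$

The terms of a convergent positive series can be multiplied by some sequence tending to infinity without losing convergence. So we may choose $\delta_j>0$ with $\sum_j\delta_j<\infty$ such that $v_j=2^j\delta_j^2$ satisfies $v_j/(j+\Lambda(2^{j+1}))\to\infty$. Then

$$\sum_j\pi_{j+1}^{-1}\big\{(2j+1)e^{-v_j}\big\}^{1/p}<\infty\qquad\text{for every }p<\infty.\tag{4.5}$$

*Step 2: cells.* Let $b_l=\lceil\exp(8^l)\rceil$. For $G\in\mathcal D_-$, asymptotic normality gives an $l_0(G)$ such that

$$\mathbb P_G\big(|H_{b_l}-\gamma_G|>2^{-l}\big)\le1/8,\qquad l\ge l_0(G).$$

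A *cell* is a pair $c=(l,z)$ with $l\ge1$ and $z\in2^{-l}\mathbb Z\cap(0,l]$. Put

$$I_c=[z-3\cdot2^{-l},\,z+3\cdot2^{-l}],\qquad\theta_c=\mathbb P_G\big(|H_{b_l}-z|\le2\cdot2^{-l}\big).$$

For all but finitely many cells,

$$|z-\gamma_G|\le2^{-l}\ \Rightarrow\ \theta_c\ge\tfrac78,\qquad\qquad\gamma_G\notin I_c\ \Rightarrow\ \theta_c\le\tfrac18.\tag{4.6}$$

When $2^j\ge b_l$, let $\hat\theta_{c,j}$ be the relative frequency of the event defining $\theta_c$ among $\lfloor2^j/b_l\rfloor$ disjoint blocks of $Y_1,\ldots,Y_{2^j}$. With $d_{c,j}=\sqrt{b_l}\,\delta_j$, Hoeffding's inequality gives

$$\mathbb P\big(|\hat\theta_{c,j}-\theta_c|>d_{c,j}\big)\le2e^{-v_j}.$$

Since $\delta_j\to0$, we can choose $l(j)\to\infty$ such that $\lfloor2^j/b_{l(j)}\rfloor\ge4v_j$ for all $j\ge j_*$, where $j_*$ is fixed. Let $Z_j$ be the median of the Hill estimates on that many blocks of length $b_{l(j)}$, and put $\varepsilon_j=2^{-l(j)}$. By (2.3), $\mathbb P(|Z_j-\gamma_G|>\varepsilon_j)\le e^{-v_j}$ for large $j$.

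*Step 3: the score.* Define the decreasing thresholds

$$t_{c,j}=\tfrac14+\sum_{i\ge j}(d_{c,i}+d_{c,i+1}).$$

Give the cells distinct starting stages $j_c\ge j_*$ with $2^{j_c}\ge b_l$ and $t_{c,j_c}\le1/2$. Call $c$ *active* at stage $j\ge j_c$ if

$$\hat\theta_{c,i}>t_{c,i}\quad\text{and}\quad\operatorname{dist}(Z_i,I_c)\le\varepsilon_i\qquad\text{for all }j_c\le i\le j.\tag{4.7}$$

With $w_c=2^{-j_c}\pi_{j_c}$, let $S$ be given by (3.1) and

$$A_j(r)=-\sum_{c\text{ active at }j}w_c\operatorname{dist}(r,I_c).$$

None of these choices depends on $G$. Since $z\le l\le j_c$, we have $\|\operatorname{dist}(\cdot,I_c)\|_\Gamma\le(2+\gamma_U)j_c$. Also $\sum_cw_cj_c\le2$. Let $B_j$ be the event that some cell is active at stage $j-1$ but not at stage $j$. At most one cell starts at each stage, so

$$\|A_j-A_{j-1}\|_\Gamma\le(2+\gamma_U)\big(j2^{-j}\pi_j+2\cdot\mathbf 1_{B_j}\big).\tag{4.8}$$

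*Step 4: moments.* Fix $G\in\mathcal D_-$. Let $\mathcal E_j$ be the event that $|Z_j-\gamma_G|\le\varepsilon_j$ and that $|\hat\theta_{c,j}-\theta_c|\le d_{c,j}$ for all cells with $j_c\le j$. For large $j$,

$$\mathbb P(\mathcal E_j\text{ fails})\le(2j+1)e^{-v_j}.$$

We claim that, for all $j$ beyond a bound depending only on $G$, the event $B_j$ cannot occur on $\mathcal E_{j-1}\cap\mathcal E_j$. On this intersection, let $c$ be active at stage $j-1$. Then

$$\hat\theta_{c,j}>t_{c,j-1}-d_{c,j-1}-d_{c,j}=t_{c,j},$$

so $c$ passes the first test in (4.7) at stage $j$.

Moreover, $\theta_c>t_{c,j-1}-d_{c,j-1}\ge1/4$. By (4.6), only finitely many cells have both $\theta_c>1/4$ and $\gamma_G\notin I_c$. For large $j$, each of them has $\operatorname{dist}(\gamma_G,I_c)>2\varepsilon_{j-1}$, and so fails the second test at stage $j-1$ on $\mathcal E_{j-1}$. Thus our active cell has $\gamma_G\in I_c$, and it passes the second test at stage $j$. This proves the claim.

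Now (4.5), (4.8) and Lemma 1 show that $S$ has every finite order. They also give

$$\mathbb E_G[S(r)]=-\sum_cw_c\,\mathbb P_G(c\text{ is active at all }j\ge j_c)\operatorname{dist}(r,I_c),$$

which is concave in $r$.

*Step 5: the maximizer.* By the Borel–Cantelli lemma, $Z_j\to\gamma_G$ almost surely. Hence cells with $\gamma_G\notin I_c$ contribute nothing, and $\mathbb E_G[S(\gamma_G)]=0$.

For large $l$, choose a cell with $|z-\gamma_G|\le2^{-l}$. The event $\bigcap_{j\ge j_c}\mathcal E_j$ has positive probability. On it, (4.6) gives $\hat\theta_{c,j}\ge7/8-1/4>t_{c,j}$ for all $j\ge j_c$, and the second test is always passed. These intervals shrink to $\gamma_G$, so $\mathbb E_G[S(r)]<0$ for every $r\ne\gamma_G$. ∎

*Proof of Theorem 8(b).* Suppose that $S$ has order $p>1$ and elicits the tail index on $\mathcal D_-$. After decreasing $p$, we may assume that $q=p/(p-1)=2m$ is an even integer. Condition (4.3) implies that $N$ has all moments.

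*Step 1: a uniform moment bound.* Let $C_0$ be the space of continuous functions on $[0,\infty)$ that vanish at infinity. For $\alpha\in[1,2]$ and $u\in C_0$, let $G_{\alpha,u}$ be the law under which $\log Y_1$ has density proportional to

$$\exp\{-\alpha x+e^{-x}(1+u(x))\},\qquad x>0.$$

It satisfies (2.2) with $\kappa=1$ and $c_2=\alpha/(\alpha+1)$. So it lies in $\mathcal D_-$ and has index $1/\alpha$, whatever $u$ is.

Put $M=\|S\|_{[1/2,1]}$. The map $(\alpha,u)\mapsto\mathbb E_{\alpha,u}M^p$ is finite, and it is lower semicontinuous by Fatou's lemma. By Baire's theorem it is bounded on a set $J\times\mathcal U$, where $J\subset(1,2)$ is an open interval and $\mathcal U$ is an open ball with centre $u_0$. The quantity $\mathbb E_{\alpha,u}e^{X_1/2}$ is also bounded on this set.

*Step 2: a first-order condition.* The laws of $(N,Y_1,\ldots,Y_N)$ under the $G_{\alpha,u}$ are mutually absolutely continuous, and $S$ is locally Lipschitz. By Fubini's theorem, for almost every $r$ with $1/r\in J$, the derivative $D=S'(r)$ exists almost surely under all of them. Fix such an $r$ and put $\alpha_0=1/r$.

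Since $|D|\le M$, the expectation $\mathbb E_{\alpha,u}D$ is the derivative of the expected score at $r$. By (1.1),

$$\mathbb E_{\alpha_0,u}D=0\qquad\text{for all }u\in C_0.\tag{4.9}$$

*Step 3: all derivatives vanish.* Let $Q$ be the law of $X_1$ under $G_{\alpha_0,u_0}$. Tilting by $\varphi(x)=x$ gives

$$f(t)=\mathbb E_{\alpha_0-t,u_0}D,\qquad\alpha_0-t\in J.$$

Lemma 9 applies to $f$, and $f(0)=0$.

Take continuous, compactly supported $\varphi_i$ with $0\le\varphi_i(x)\le x$ and $\varphi_i(x)=x$ on $[0,i]$. Tilting by $\varphi_i$ leaves $\alpha_0$ unchanged and replaces $u_0$ by $u_0+te^x\varphi_i$, which lies in $\mathcal U$ for small $t$. Let $R^{(i)}_{k,0}$ denote $R_{k,0}$ computed with $\varphi_i$. By (4.9) and Lemma 9, $\mathbb E_{\alpha_0,u_0}[DR^{(i)}_{k,0}]=0$ for all $i$ and $k$.

Given $N$, the variable $R^{(i)}_{k,0}$ is a fixed polynomial in $\varphi_i(X_1),\ldots,\varphi_i(X_N)$ and the first $k$ moments of $\varphi_i(X_1)$. Hence $R^{(i)}_{k,0}\to R_{k,0}$ pointwise. The sequence is bounded in $L^q$ by Lemma 9, so it converges weakly in $L^q$. Since $D\in L^p$,

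$$f^{(k)}(0)=\mathbb E_{\alpha_0,u_0}[DR_{k,0}]=0\qquad\text{for all }k\ge1.$$

*Step 4: quasi-analyticity.* We use the Denjoy–Carleman theorem [10, Theorem 1.3.8] in the following form. Suppose that $|f^{(k)}|\le K(C\beta_k)^k$ on an interval for all $k\ge1$, where $\beta_k$ is nondecreasing and $\sum_k1/\beta_k=\infty$. If $f$ and all its derivatives vanish at one point, then $f\equiv0$.

The terms $a_k=(k\|N\|_k)^{-1/2}$ are nonincreasing, so (4.3) implies $\sum_ka_{mk}=\infty$. Moreover, $\sqrt2/\beta_k\ge\min(1/k,a_{mk})$. The series of these minima diverges by Cauchy condensation. Hence $f\equiv0$.

We have shown that, for almost every $r$ with $1/r\in J$ and for every $\alpha\in J$, the expected score under $G_{\alpha,u_0}$ has derivative zero at $r$. Fix $\alpha\in J$. Being Lipschitz, its expected score is constant on the interval $\{r:1/r\in J\}$. This interval contains the true index $1/\alpha$, which contradicts (1.1). ∎

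*Proof of Theorem 8(c).* It suffices to show that (4.3) holds when (4.2) fails. By monotonicity and the growth condition, there are $a,c>0$ such that $\Lambda(n')\ge c(n'/n)^a\Lambda(n)$ whenever $n'\ge n$ and $n$ is large.

Let $n_k=\min\{n:\Lambda(n)\ge k\}$. For large $k$ and all $x\ge1$, we have $\mathbb P(N\ge xn_k)\le e^{-ckx^a}$. Therefore

$$\mathbb E(N/n_k)^k\le1+\int_1^\infty kx^{k-1}e^{-ckx^a}dx\le C^k,$$

so $\|N\|_k\le Cn_k$. Finally,

$$3\sum_k(kn_k)^{-1/2}\ge\sum_kk^{-1/2}\sum_{n\ge n_k}n^{-3/2}\ge\sum_nn^{-3/2}\lfloor\Lambda(n)\rfloor^{1/2}=\infty.\qquad∎$$

## 5. Application: Claim-Count Distributions

Suppose that one period produces $N$ claims with i.i.d. sizes. The table lists the orders that an exact score can have. All entries follow from Theorems 2, 5 and 8.

| Claim count | On $\mathcal D$ or $\mathcal D_0$ | On $\mathcal D_-$ |
|---|---|---|
| Fixed or binomial | no exact score on $\mathcal D$ | no exact score |
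| Poisson or negative binomial | order 1 only | order 1 only |
| $\Lambda(n)\sim n/(\log n)^b$, $0<b\le2$ | order 1 only | order 1 only |
| $\Lambda(n)\sim n/(\log n)^b$, $b>2$ | order 1 only | every finite order |
| $\Lambda(n)=O(n^a)$, $a<1$, such as power-law counts | order 1 only | every finite order |

In the third row, the count has no exponential moment and still admits no score of order 2. The boundary lies at the exponent $b=2$.

For ranking, let $r\ne s$ be two reports with $r$ between $\gamma_G$ and $s$, possibly equal to $\gamma_G$. By concavity, both constructed scores give $S(r)-S(s)$ a positive mean on their respective classes. The average difference over independent periods therefore has the correct expected sign for any number of periods, and it is eventually positive almost surely. Under Theorem 8(a), it also obeys the ordinary central limit theorem, without knowledge of $\xi$.

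## 6. Concluding Remarks

The limiting preference for the true index in [2] can be made exact on the whole Fréchet domain, provided that the sample size is unbounded and has a known law. Moments above the first are then unattainable on that domain. They are recovered under a negative second-order parameter when the count satisfies (4.2).

These results locate the boundary of what is possible and are not proposals for routine use. The weights $1/\pi_j$ can be enormous, and Theorem 5(b) shows that the expected advantage of the true report can be arbitrarily small. Two questions remain open here. Counts that violate the growth condition in Theorem 8(c) may satisfy neither (4.2) nor (4.3), and we do not classify them. We also do not determine the boundary on $\mathcal D_-$ when moments are required of the score but not of its Lipschitz constant.
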